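# A Short Proof of the Rediscoverability Theorem for Inductive Miner - incompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract** A process discovery algorithm should recover a process once it has seen enough of its behaviour. Leemans, Fahland and van der Aalst proved such a guarantee for their algorithm IMin. It covers process trees without silent or duplicate activities whose loop bodies have disjoint start and end activities. It requires a noise-free, directly-follows complete log in which every activity is frequent enough. We give a shorter, self-contained proof of this theorem. One inequality shows that the selected cut classifies all its activity pairs correctly, and one induction shows that any such cut is the root of an equivalent tree. No normal form is needed. For $n$ activities and the default threshold, more than $n^2/4$ occurrences per activity suffice. A log of five traces shows that the frequency assumption cannot be dropped, contrary to a conjecture of the same authors.

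**Keywords:** process discovery, process trees, rediscoverability, directly-follows graphs

## 1 Introduction

Process discovery turns the traces recorded by an information system into a model of the process behind them. A log shows only a sample of the possible traces, so it is natural to ask when the discovered model has exactly the language of the process. A guarantee of this kind is called *rediscoverability*.

The algorithm Inductive Miner - incompleteness (IMin) of Leemans, Fahland and van der Aalst [1] builds a process tree from the top down. It scores *cuts*, each consisting of an operator and a division of the activities into two sets. It then splits the log along the best cut and recurses. The main theorem of [1] concerns trees without silent or duplicate activities whose loop bodies have disjoint start and end activities. It states that IMin rediscovers the language of such a tree from any noise-free, directly-follows complete log in which each activity occurs often enough.

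The proof in [1] fixes a normal form of the tree and shows that the selected cut respects the children of its root. This takes two comparisons of scores, one for the operator and one for the partition. For loops, the second comparison rests on a case analysis of paths that is nested four levels deep. The argument for log splitting is largely deferred to [2].

In this paper, we adapt the tree to the cut. Call a cut *exact* if it assigns the right relation to every pair of activities that it separates. Under the assumptions above, a single inequality shows that IMin selects an exact cut. The key observation is that an exact cut induces an exact cut of each child that it divides. By induction, the tree falls into at most four pieces, and exchanging the middle two moves the cut to the root. This replaces the normal form, the notion of a cut conforming to it, the second comparison and the nested case analysis. We use no earlier result without proof, and the required number of occurrences is roughly halved.

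Section 2 discusses earlier work. Sections 3 to 5 recall trees, relations and the algorithm. Section 6 contains the proof and a counterexample to Conjecture 13 of [1], and Section 7 concludes.

## 2 Related Work

The recursive scheme, the class of trees and the normal form go back to the Inductive Miner [2]. Its rediscoverability proof has served as a template for extensions such as [6], and its reduction rules are studied further in [4]. Leemans' thesis [3] treats the whole family of algorithms, with IMin under the name IMc. The Probabilistic Inductive Miner [5] keeps the idea of scoring cuts pair by pair, but uses different scores. We know of no proof of the theorem for IMin that avoids normal forms, and we take [1] as the point of comparison.

Several ingredients below are taken from this work and proved again here:

- Bounding a score by means of one misclassified pair is the idea of [1, Lemmas 9 and 10].
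- That any two partitions separate a common pair is [1, Lemma 8].
- Our Lemma 9 is a binary form of [1, Lemma 11] and [2, Lemma 13].
- The language identities in Section 3 come from the reduction rules of [2].

Our contribution is Lemma 8 with its inductive proof, and the shorter route to the theorem that it opens.

## 3 Traces, Process Trees and Completeness

*Traces, Event Logs.* A *trace* is a finite sequence of activities, and a *log* $L$ is a finite multiset of traces. We write $|a|$ for the number of occurrences of $a$ in $L$, and $least(L)$ for the minimum of $|a|$ over the activities of $L$. For a set of activities $A$, an *$A$-run* of a trace is a maximal non-empty contiguous part consisting of activities from $A$.

*Process Trees.* A leaf is an activity $a$, with language $\{\langle a\rangle\}$, or the silent activity $\tau$, with language $\{\langle\rangle\}$. The operators $\times$, $\rightarrow$ and $\wedge$ take the union, concatenation and shuffle of the languages of their children. A loop with *body* $M_1$ has the language
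$$\mathcal L(\circlearrowleft(M_1,\dots,M_m))=\mathcal L(M_1)\,\big((\mathcal L(M_2)\cup\dots\cup\mathcal L(M_m))\,\mathcal L(M_1)\big)^* .$$
We write $M\equiv N$ if $\mathcal L(M)=\mathcal L(N)$. Up to $\equiv$, the operators $\times$, $\rightarrow$ and $\wedge$ are associative, and $\times$ and $\wedge$ are commutative. Moreover,
$$\circlearrowleft(\circlearrowleft(X,Y),Z)\;\equiv\;\circlearrowleft(X,\times(Y,Z)), \tag{1}$$
as both sides describe one or more traces of $X$, with a trace of $Y$ or $Z$ between any two consecutive ones.

*Directly-Follows Graphs.* Let $X$ be a log or a tree. Then $\Sigma(X)$ is its set of activities, and $Start(X)$ and $End(X)$ are the sets of first and last activities of its traces. The graph $G(X)$ on $\Sigma(X)$ has an edge $a\mapsto b$ if $b$ comes immediately after $a$ in some trace. We write $a\mapsto^+b$ if it has a path from $a$ to $b$.

*Completeness.* We call $L$ a *complete log of $M$* if all its traces are in $\mathcal L(M)$ and
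$$G(L)=G(M),\qquad Start(L)=Start(M),\qquad End(L)=End(M).$$
In the terms of [1], this says that $\mathrm{set}(L)\subseteq\mathcal L(M)$ and that $L$ is directly-follows complete to $M$.

## 4 Behavioural Relations

In a directly-follows graph, two distinct activities $a$ and $b$ are in exactly one of seven relations. These are the five below, together with $\underline{\rightarrow}(b,a)$ and $\underline{\circlearrowleft}_{\mathrm s}(b,a)$.

| relation | condition |
|---|---|
| $\underline{\times}(a,b)$ | no path in either direction |
| $\underline{\rightarrow}(a,b)$ | a path from $a$ to $b$, but no path back |
| $\underline{\circlearrowleft}_{\mathrm i}(a,b)$ | paths in both directions, but no edge in either |
| $\underline{\circlearrowleft}_{\mathrm s}(a,b)$ | the edge $a\mapsto b$ and a path back, but no edge back |
| $\underline{\wedge}(a,b)$ | edges in both directions |

Given a log $L$, IMin assigns a probability to each of the seven relations [1, Table 1]. If $\underline{\wedge}(a,b)$ holds in $G(L)$, it gets probability 1. Otherwise, the relation that holds gets $1-\frac1{z+1}$, where $z=(|a|+|b|)/2$. The remainder is shared equally by those other relations that forbid no edge or path already present between $a$ and $b$.

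The proof of the theorem needs only that the seven probabilities are non-negative and sum to 1, and that
$$\text{if } least(L)\geq k,\text{ the relation that holds has probability at least } 1-\tfrac1{k+1}. \tag{2}$$

## 5 Algorithm

### 5.1 Cuts and Their Scores

**Definition 1 (cut, claim).** *A* cut *of a log or tree $X$ is a triple $(\oplus,A,B)$, where $\oplus$ is an operator and $A,B$ are non-empty sets that partition $\Sigma(X)$. The pairs $(a,b)\in A\times B$ are its* crossing pairs. *If $\oplus\neq{\circlearrowleft}$, the cut* claims *$\underline{\oplus}(a,b)$ for each crossing pair.*

*A loop cut must satisfy $Start(X)\cup End(X)\subseteq A$, and comes with two sets $S,E\subseteq B$. For a crossing pair $(a,b)$, it claims*

- *$\underline{\circlearrowleft}_{\mathrm s}(a,b)$ if $(a,b)\in End(X)\times S$;*
- *$\underline{\circlearrowleft}_{\mathrm s}(b,a)$ if $(b,a)\in E\times Start(X)$;*
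- *$\underline{\circlearrowleft}_{\mathrm i}(a,b)$ if neither applies.*

**Definition 2 (score).** *For a cut of a log, the* contribution *of a crossing pair is the total probability of the relations claimed for it. The* score *of the cut is the average contribution of its crossing pairs.*

This is the accumulated probability of [1, Definitions 1 and 2], with loop cuts constrained as in the appendices of [1]. Two variations leave all arguments below unchanged. First, the formula in [1, Definition 2], read literally, claims $\underline{\circlearrowleft}_{\mathrm i}(a,b)$ whenever the first item does not apply. Second, [1, Appendix A] admits a $\wedge$-cut only if both of its sides contain start and end activities.

### 5.2 The Algorithm IMin

The algorithm has a threshold $h$, which is $0$ by default. On a log $L$ it proceeds as follows.

1. If $L$ consists of copies of a single trace $\langle a\rangle$, return $a$.
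2. Select a cut $(\oplus,A,B)$ of highest score, breaking ties arbitrarily. If its score is below $h$, return a model that allows every trace over $\Sigma(L)$.
3. Split $L$ into logs $L_A$ and $L_B$, and return $\oplus(\mathrm{IMin}(L_A),\mathrm{IMin}(L_B))$.

The splitting is that of [2]. We need it only when the traces of $L$ come from a tree $\oplus(M_A,M_B)$ whose children have alphabets $A$ and $B$ and no empty traces. In that situation, if $\oplus=\wedge$, then $L_A$ consists of the projections of the traces of $L$ on $A$. For the other operators, it consists of their $A$-runs. Multiplicities are kept, and $L_B$ is obtained likewise.

## 6 Rediscoverability

We first recall the class of trees and introduce exact cuts. We then prove the theorem, and finally show that it needs an assumption on frequencies.

### 6.1 Class of Process Trees

**Definition 3 (class $C_R$ [1]).** *A process tree is in $C_R$ if it contains no $\tau$, no activity labels two leaves, and the body of every loop has disjoint sets of start and end activities.*

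By induction, such a tree has no empty trace, and each of its activities occurs in some trace. In particular, a loop has the same start and end activities as its body.

Nodes with one child can be removed. Nodes with more than two children can be bracketed, using associativity or $\circlearrowleft(M_1,\dots,M_m)\equiv{\circlearrowleft}(M_1,\times(M_2,\dots,M_m))$. This preserves the language and membership of $C_R$, so in Sections 6.2 and 6.3 we take all trees to be binary.

### 6.2 Exact Cuts

**Definition 4 (exact cut).** *A cut of $X$ is* exact *if, for every crossing pair, the relation that holds in $G(X)$ is among those claimed.*

A tree and a complete log of it have the same cuts, and the same exact cuts. The *root cut* of a tree $\oplus(M_1,M_2)$ in $C_R$ is $(\oplus,\Sigma_1,\Sigma_2)$, where $\Sigma_i=\Sigma(M_i)$. For a loop, we take $S=Start(M_2)$ and $E=End(M_2)$.

**Lemma 5.** *Let $M=\oplus(M_1,M_2)$ be in $C_R$. Then $G(M_i)$ is the subgraph of $G(M)$ induced by $\Sigma_i$, and the root cut is exact. In particular, $G(M)$ is strongly connected if $\oplus$ is $\wedge$ or $\circlearrowleft$.*

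*Proof.* Every trace of $M_i$ is a $\Sigma_i$-run of some trace of $M$. Conversely, as no child has an empty trace, two activities of $\Sigma_i$ that are adjacent in a trace of $M$ are adjacent in a trace of $M_i$. This gives the first statement.

Let $a\in\Sigma_1$ and $b\in\Sigma_2$ occur in traces $t_1$ of $M_1$ and $t_2$ of $M_2$.

- For $\times$, no edge joins $\Sigma_1$ and $\Sigma_2$.
- For $\rightarrow$, the trace $t_1t_2$ gives $a\mapsto^+b$, and no edge leads from $\Sigma_2$ to $\Sigma_1$.
- For $\wedge$, we can shuffle $t_1$ and $t_2$ so that $a$ and $b$ are adjacent in either order.
- For $\circlearrowleft$, the trace $t_1t_2t_1$ gives $a\mapsto^+b\mapsto^+a$. The edges between the two sides are precisely the pairs in $End(M)\times S$ and $E\times Start(M)$. As $Start(M)\cap End(M)=\varnothing$, no crossing pair has edges in both directions.

In each case, $(a,b)$ is in a claimed relation. □

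### 6.3 Formal Rediscoverability

The following is Theorem 7 of [1], with an explicit value of $k$.

**Theorem 6.** *Let $M$ be a tree in $C_R$ with $n$ activities, let $k>n^2/4$ be an integer, and let $h\leq k/(k+1)$. Then $\mathcal L(\mathrm{IMin}(L))=\mathcal L(M)$ for every complete log $L$ of $M$ with $least(L)\geq k$.*

The condition on $h$ always holds for the default $h=0$, and it holds for any $h<1$ once $k$ is large enough.

We show that IMin selects an exact cut (Lemma 7), that an exact cut is the root cut of an equivalent tree (Lemma 8), and that splitting along a root cut preserves the assumptions on the log (Lemma 9).

**Lemma 7.** *Under the assumptions of Theorem 6, if $n\geq2$, then every cut of $L$ of highest score is exact and scores at least $h$.*

*Proof.* Put $\varepsilon=1/(k+1)$. No pair contributes more than 1. By (2), a pair contributes at least $1-\varepsilon$ if its relation is claimed, and at most $\varepsilon$ otherwise. By Lemma 5, the root cut of $M$ therefore scores at least $1-\varepsilon\geq h$. A cut that is not exact has some number $y\leq n^2/4<k$ of crossing pairs, and scores at most
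$$\frac{y-1+\varepsilon}{y}\;=\;1-\frac{1-\varepsilon}{y}\;<\;1-\frac{1-\varepsilon}{k}\;=\;1-\varepsilon. \qquad\square$$

An exact cut may divide both children of the root. For example, the tree $\circlearrowleft(\circlearrowleft(\rightarrow(a,b),c),\times(d,e))$ has the exact cut $(\circlearrowleft,\{a,b,d\},\{c,e\})$, with $S=E=\{c,e\}$. Exchanging $c$ and $d$ in the tree preserves the language and makes this the root cut. The next lemma shows that such an exchange always works.

**Lemma 8.** *Let $(\oplus,A,B)$ be an exact cut of a tree $M$ in $C_R$. Then $C_R$ contains a tree $\oplus(M_A,M_B)\equiv M$ with $\Sigma(M_A)=A$ and $\Sigma(M_B)=B$.*

*Proof.* We use induction on $|\Sigma(M)|$. As $M$ has a cut, it is not a leaf. Let $M_1,M_2$ be its children, and put $\Sigma_i=\Sigma(M_i)$, $A_i=A\cap\Sigma_i$ and $B_i=B\cap\Sigma_i$.

*The root of $M$ is $\oplus$.* The complete bipartite graph with sides $A$ and $B$ is connected, so some crossing pair has one activity in $\Sigma_1$ and one in $\Sigma_2$. Its relation is claimed by the given cut and, by Lemma 5, by the root cut. Cuts with different operators never claim the same relation, so the two operators agree.

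*The children inherit the cut.* Let $\oplus_1=\oplus$. Let $\oplus_2=\times$ if $\oplus={\circlearrowleft}$, and $\oplus_2=\oplus$ otherwise. We show that if $A_i$ and $B_i$ are both non-empty, then $(\oplus_i,A_i,B_i)$ is an exact cut of $M_i$. Recall that $G(M_i)$ is an induced subgraph of $G(M)$.

For $\oplus=\wedge$ this suffices, as $\underline{\wedge}$ depends on edges only. For $\times$ and $\rightarrow$ it suffices too, as no path leaves $\Sigma_i$ and returns.

Now let $\oplus={\circlearrowleft}$, and let $S,E$ be the sets that come with the given cut. The sets $I=Start(M)=Start(M_1)$ and $O=End(M)=End(M_1)$ are disjoint subsets of $A_1$. Of the relations that a loop cut claims, only $\underline{\circlearrowleft}_{\mathrm s}(x,y)$ allows an edge $x\mapsto y$. For $(a,b)\in O\times S$, the only claim is $\underline{\circlearrowleft}_{\mathrm s}(a,b)$, because $a\notin I$. Exactness thus gives:
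$$\text{the edges from $A$ to $B$ are precisely } O\times S,\text{ and all edges from $B$ to $A$ end in } I. \tag{3}$$

- Let $i=2$. The set $A_2$ is disjoint from $I\cup O$, so by (3) no edge joins $A_2$ and $B_2$. Hence $(\times,A_2,B_2)$ is an exact cut of $M_2$.
- Let $i=1$. Take a $B_1$-run in some trace of $M_1$. The trace begins and ends in $A$, so by (3) the run begins with some $s\in S$ and is followed by some $u\in I$. By (3) again, every activity of $O$ reaches $u$ in $G(M_1)$, via $s$. If the root of $M_1$ were $\times$ or $\rightarrow$, the child not containing $u$ would contain an activity of $O$ and have no outgoing edge in $G(M_1)$, a contradiction. So, by Lemma 5, $G(M_1)$ is strongly connected, like $G(M)$. Pairs within $\Sigma_1$ therefore have the same relation in both graphs. With the sets $S\cap B_1$ and $E\cap B_1$, the cut $(\circlearrowleft,A_1,B_1)$ makes the same claims for its pairs as the given cut, so it is exact.

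*Regrouping.* By induction, $M_i\equiv\oplus_i(X_i,Y_i)$ for trees $X_i,Y_i$ in $C_R$ with alphabets $A_i,B_i$. Here a tree with an empty alphabet is omitted, and a node left with one child stands for that child. So if $A_i$ or $B_i$ is empty, the remaining tree is $M_i$ itself. We claim that
$$M\;\equiv\;\oplus\big(\oplus_1(X_1,Y_1),\,\oplus_2(X_2,Y_2)\big)\;\equiv\;\oplus\big(\oplus_1(X_1,X_2),\,\oplus_2(Y_1,Y_2)\big). \tag{4}$$
Only the second equivalence needs an argument.

- For $\times$ and $\wedge$, it follows from associativity and commutativity.
- For $\rightarrow$, it follows from associativity, because $Y_1$ or $X_2$ is omitted. Indeed, activities $b\in B_1$ and $a\in A_2$ would satisfy $\underline{\rightarrow}(b,a)$ by the root cut and $\underline{\rightarrow}(a,b)$ by the given cut.
- For $\circlearrowleft$, the tree $X_1$ is present because $I\subseteq A_1$. By (1), both sides are equivalent to $\circlearrowleft(X_1,\times(X_2,Y_1,Y_2))$.

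The last tree in (4) has the required form. If $\oplus={\circlearrowleft}$, the bodies of its new loop nodes have start activities $I$ and end activities $O$, which are disjoint. Hence it is in $C_R$. □

**Lemma 9.** *Let $L$ be a complete log of a tree $M=\oplus(M_1,M_2)$ in $C_R$. Splitting $L$ along the root cut gives complete logs $L_1$ of $M_1$ and $L_2$ of $M_2$, and preserves the number of occurrences of each activity.*

*Proof.* Splitting takes each trace apart into the traces of $M_1$ and $M_2$ from which it was composed. So all traces of $L_i$ are in $\mathcal L(M_i)$, and every occurrence is kept. By Lemma 5, each edge of $G(M_i)$ is an edge of $G(M)=G(L)$. It is then an edge of $G(L_i)$, since adjacent activities of $\Sigma_i$ stay adjacent.

Let $a\in Start(M_i)$. If $\oplus=\wedge$, then $a\in Start(M)=Start(L)$, so $a$ begins a projection. Otherwise, we use that $a$ begins a $\Sigma_i$-run of some trace of $M$. This means that $a\in Start(M)$, or that $x\mapsto a$ for some $x\notin\Sigma_i$. By completeness the same holds in $L$, so $a$ begins a $\Sigma_i$-run there too. In both cases $a\in Start(L_i)$. End activities are symmetric. □

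*Proof (of Theorem 6).* Fix $k$ and $h$, and use induction on $n$. If $n=1$, then $M$ is an activity $a$, the log consists of copies of $\langle a\rangle$, and IMin returns $a$.

Let $n\geq2$. By Lemma 7, IMin splits $L$ along an exact cut $(\oplus,A,B)$. By Lemma 8, $M$ is equivalent to a tree $\oplus(M_A,M_B)$ in $C_R$ whose children have alphabets $A$ and $B$. The log $L$ is a complete log of this tree as well. By Lemma 9, $L_A$ and $L_B$ are complete logs of $M_A$ and $M_B$, in which each activity occurs at least $k$ times. Both trees have fewer than $n$ activities, so
$$\mathrm{IMin}(L)=\oplus(\mathrm{IMin}(L_A),\mathrm{IMin}(L_B))\equiv\oplus(M_A,M_B)\equiv M. \qquad\square$$

### 6.4 Completeness Alone Does Not Suffice

Conjecture 13 of [1] proposes that the assumption on $least(L)$ is unnecessary. The following example refutes this.

**Proposition 10.** *Let $M=\times(a,\wedge(b,c,d,e))$, which is in $C_R$, and let*
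$$L=[\langle a\rangle,\ \langle b,c,e,d\rangle,\ \langle c,d,b,e\rangle,\ \langle d,e,c,b\rangle,\ \langle e,b,d,c\rangle].$$
*Then $L$ is a complete log of $M$, but IMin selects a cut $(\wedge,A,B)$ on $L$. No process tree $\wedge(N_A,N_B)$ whose children have alphabets $A$ and $B$ is equivalent to $M$.*

*Proof.* All twelve ordered pairs of distinct activities among $b,c,d,e$ occur as edges, and each of the five activities begins a trace and ends a trace. So $L$ is complete.

For a pair among $b,c,d,e$, the relation $\underline{\wedge}$ has probability 1. For a pair containing $a$ we have $z=5/2$, so $\underline{\times}$ has probability $5/7$ and each other relation has probability $1/21$. Hence a cut whose operator is not $\wedge$ scores at most $5/7=15/21$. The cut $(\wedge,\{a,b,c,d\},\{e\})$ scores $(3+\frac1{21})/4=16/21$, so a $\wedge$-cut is selected.

Suppose that $\wedge(N_A,N_B)\equiv M$. Then one child has a trace containing $a$, and the other has a trace containing a different activity. Their concatenation is a trace of $\wedge(N_A,N_B)$, but not of $M$. □

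The error is made in the first step, so it does not depend on how the recursion treats the empty traces that this split produces.

## 7 Conclusion

We proved that IMin rediscovers the language of every tree in $C_R$ from a noise-free, directly-follows complete log with sufficiently frequent activities. The probabilities enter through one inequality, which uses only that they form a distribution and satisfy (2). The rest follows because exact cuts pass to the children of a tree and can therefore be moved to its root.

With the default threshold, $\lfloor n^2/4\rfloor+1$ occurrences of each of the $n$ activities suffice, compared with $2\lfloor n^2/4\rfloor$ in [1, Corollary 12]. By Proposition 10, some condition of this kind is necessary. We leave open whether a number of occurrences linear in $n$ is enough.
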